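# What a Prize Function Guarantees: Tullock Crowdsourcing Contests with Power Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Kanhere, Tan, Wu and Wu proposed letting the prize of a Tullock contest depend on the winner's contribution. In a two-player example they reported large gains over the best fixed prize, for the crowdsourcer and the players alike. We ask which gains hold for every crowd. We consider $n$ risk-neutral players for whom contributing $\xi$ costs $c\xi^k$, with $k>1$. The types $c$ are private and i.i.d., with a continuous positive density on a compact interval of positive numbers. The crowdsourcer selects among symmetric pure equilibria. We prove three results. (a) For fixed $k$ and $n\to\infty$, the infimum over type distributions of the ratio between the two optimal profits is

$$1+\frac{2\pi^2}{k(\ln n+3\ln\ln n)^2}+O(\ln^{-3}n).$$

(b) The players lose in aggregate unless the efficient contribution of the strongest type exceeds a fraction, depending only on $k$, of that of the whole crowd. This threshold has the right order. (c) Total surplus rises for every $n$ and every distribution if and only if $k\ge2$. The proofs rest on closed-form bounds for the fixed-prize equilibrium, which also reverse the welfare comparison in the original example.

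## I. Introduction

A crowdsourcer who rewards contributors by lottery must decide what the winner receives. The usual choice is a fixed prize. Luo et al. [1] proposed a *prize function* of the winner's contribution and compared the best such function with the best fixed prize. With two players, quadratic costs and uniform types, they reported about 3.5 times the profit and 7 to 9 times the players' welfare. They attributed the joint gain to wealth creation, and left open how far the profit comparison extends.

One example cannot settle this, because the cost distribution varies between campaigns. We therefore ask: **what does the prize function guarantee, to the crowdsourcer, to the players and to both together, whatever the distribution of costs?**

The obstacle is the benchmark. The fixed-prize equilibrium solves a nonlinear integral equation with no general closed form, and numerical solutions cannot cover all distributions. We instead compare both contests with a piece rate.

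The answer for profit is unexpected. For any one distribution, the best fixed prize earns the piece-rate profit up to a relative error $O(1/n)$. There are also distributions for which a piece rate is arbitrarily close to optimal [2]. One might therefore expect the guaranteed advantage of the prize function to vanish like a power of $n$. In fact it vanishes like $1/\ln^2 n$. With quadratic costs it still exceeds 1.4% for a million players.

### A. Related Work

Fey [3], Ryvkin [4] and Wasser [5] studied fixed-prize Tullock contests with private costs. They proved existence, computed equilibria numerically and compared information structures. Ewerhart and Quartieri [6] gave general conditions for existence and uniqueness. We include short proofs of these two facts only for completeness.

Effort-dependent rewards were optimized for all-pay contests by Cohen, Kaplan and Sela [7]. Optimizing a prize function reduces to a screening problem of the kind solved by Mussa and Rosen [8] and Myerson [9].

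The closest distribution-free results are due to Bergemann, Heumann and Morris, and concern a single agent. In our notation, they show that a piece rate earns the fraction $k^{-1/(k-1)}$ of the efficient surplus, and that along a sequence of power-law distributions no mechanism earns more in the limit [2, Props. 1 and 3]. So no gain over a piece rate can be guaranteed. This leaves open the gain over a lottery among finitely many players, which we determine.

In the related quality-pricing model, they show that an optimal menu never gives consumers more than their constant markup does [10, Cors. 1 and 3]. Our Theorem 2 needs a quantitative counterpart that outweighs the finite-crowd error. They also bound total surplus by integrating virtual types against a monotone function [10, Prop. 3], a device we use in Lemma 1. With quadratic costs in that model, an optimal menu can yield 1/2 of the efficient surplus while the constant markup yields 3/4. The analogue of our Theorem 3 thus fails there.

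Finally, de Bruijn [11] showed that the best constant in Carleman's inequality for $N$ terms is $e-2\pi^2e/\ln^2N+O(\ln^{-3}N)$. We borrow his idea of measuring the time a first-order equation takes to pass through a narrow bottleneck. Our distributions have no prescribed truncation. The equilibrium supplies one, and its effective length contains the extra term $3\ln\ln n$.

### B. Contributions

All results concern the model of Section II.

1. We bound the optimal fixed-prize profit from both sides, using two moments of the distribution (Proposition 1).
2. We give an explicit profit guarantee for each $n$, and find the best guarantee as $n\to\infty$, including its leading constant and second-order term (Theorem 1).
3. We find, up to a constant depending on $k$, how strong a single type must be before the players can gain in aggregate (Theorem 2).
4. We find the exact worst-case ratio of total surpluses. It equals one precisely when $k\ge2$ (Theorem 3).

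Sections III and IV analyze the two contests, Section V compares them, and Section VI concludes. Proofs are in the Appendix.

## II. Contest Model

We use the model of [1] with power costs. Fix $k>1$ and write $a=1/(k-1)$. Each of $n\ge2$ players privately observes a type $c_i$, drawn independently from $F$. Throughout, $F$ has a continuous positive density $f$ on some interval $[\underline c,\bar c]\subset(0,\infty)$, and the interval may vary with $F$. We call $F$ *regular* if the virtual cost $J(c)=c+F(c)/f(c)$ is strictly increasing.

Given a prize function $V\ge0$, player $i$ chooses $\xi_i\ge0$ and obtains

$$\frac{\xi_i}{\sum_j\xi_j}V(\xi_i)-c_i\xi_i^k .$$

A zero contribution never wins. In terms of effort $\xi^k$, this is the Tullock contest with exponent $1/k$. An *equilibrium* is a symmetric pure Bayesian Nash equilibrium $\beta$. We write $p(\xi)=\mathbb E[\xi/(\xi+S)]$, where $S$ is the rivals' total contribution.

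The crowdsourcer values contributions at $\nu$ per unit. Multiplying contributions by $\nu^a$ and money by $\nu^{1+a}$ turns the model with valuation 1 into the model with valuation $\nu$. All ratios below are therefore independent of $\nu$, and we set $\nu=1$.

We compare three quantities:

- the *profit* $\Pi$, which is expected total contribution minus expected prize;
- the *players' welfare* $U$, which is the sum of their expected payoffs (called social welfare in [1]);
- the *total surplus* $W=\Pi+U$.

A star refers to a prize function and equilibrium that jointly maximize profit. We do not claim that this function has no other equilibria. The subscript $0$ refers to the profit-maximizing fixed prize $V_0$.

A type's *productivity* $\theta=(kc)^{-a}$ is its efficient contribution. Contributing $y\theta$ costs it $\theta y^k/k$. With $\underline\theta$ and $\bar\theta$ the extreme productivities, put

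$$\kappa=\frac{\mathbb E\theta^2}{(\mathbb E\theta)^2},\qquad \tau=\frac{\bar\theta}{n\,\mathbb E\theta}.$$

Thus $\kappa$ measures dispersion, and $\tau$ compares the strongest type with the whole crowd.

The most profitable piece rate is $1/k$. It elicits $y_*\theta$, where $y_*=k^{-a}$. With $M=\max_y(y-y^k)=(1-1/k)y_*$, it yields

$$\Pi_L=nM\,\mathbb E\theta,\qquad U_L=\Pi_L/k,\qquad W_L=\Pi_L+U_L.$$

## III. The Optimal Prize Function

**Lemma 1 (Optimal Contributions).** *Every nonincreasing schedule $\beta(c)\ge0$ is an equilibrium of some prize function that leaves type $c$ the payoff $\int_c^{\bar c}\beta^k$. An optimal schedule $\beta^*$ exists and is unique almost everywhere. The ratio $y=\beta^*/\theta$ satisfies $0<y\le1$ almost surely, and*

$$\Pi^*=n\Big(1-\frac1k\Big)\mathbb E[\theta y],\qquad U^*=\frac nk\,\mathbb E[\theta(y-y^k)],\tag{1}$$

$$\mathbb E[\theta^jy^{1-k}]\le\Big(1+\frac{k-1}{j}\Big)\mathbb E\theta^j\qquad(j=1,2).\tag{2}$$

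*If $F$ is regular, then $y=(c/J)^a$.*

The regular solution is the strategy found in [1]. Inequality (2) lets us treat all other distributions without computing their optimal schedules.

## IV. The Optimal Fixed Prize

**Proposition 1 (Benchmark Bounds).** *Every positive fixed prize has a unique equilibrium. The optimal prize satisfies $V_0=a\Pi_0$, and the ratio $r=\Pi_0/\Pi_L$ satisfies*

$$e^{-4a\kappa/n}<\left(\frac{n(n-1)}{(n+2\kappa-2)^2}\right)^{a}\le r\le\left(\frac{n-1}{n}\right)^{a}.\tag{3}$$

*Moreover,*

$$\Big(1+\frac an\Big)r\,U_L\le U_0\le V_0,\qquad r\,W_L\le W_0<W_L.\tag{4}$$

Three consequences are immediate.

- **Accuracy.** The two inner bounds in (3) meet as $\kappa\to1$.
- **Prize equals profit.** For $k=2$ we get $V_0=\Pi_0$, as observed numerically in [1].
- **Large crowds.** Since $y\le1$, we have $\Pi^*\le k^a\Pi_L$. For fixed $F$, the limit of $\Pi^*/\Pi_0$ is therefore at most $k^a<e$. A threefold gain cannot persist as the crowd grows.

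## V. Performance Comparison

### A. Profit

Let $\gamma_n=\inf_F\Pi^*/\Pi_0$. For $0<\epsilon<1/k$, put $m=(1+\epsilon)M$. Define $y_0\in(0,y_*)$ and $y_1\in(y_*,1)$ by

$$y_0-y_0^k/k=m,\qquad y_1-y_1^k=(1-1/k)m,$$

and set

$$D(y)=m-y+y^k>0,\qquad \ell(y)=\int_{y_0}^y\frac{1-s^{k-1}}{D(s)}\,ds .$$

**Theorem 1 (Guaranteed Profit Gain).** *For every $n\ge2$ and $0<\epsilon<1/k$,*

$$\gamma_n\ge(1+\epsilon)\left(1-\frac{a\,n}{4M^{k-1}}\,e^{-\ell(y_1)}\right).\tag{5}$$

*For fixed $k>1$, as $n\to\infty$,*

$$\gamma_n=1+\frac{2\pi^2}{k(\ln n+3\ln\ln n)^2}+O(\ln^{-3}n).\tag{6}$$

*The same expansion holds if the infimum is restricted to regular $F$.*

- **Size of the guarantee.** For $k=2$ the integral is elementary. Taking $\epsilon=0.04$ gives $\gamma_{1000}>1.028$, and $\epsilon=0.016$ gives $\gamma_{10^6}>1.014$. For small $n$, one can instead use $\gamma_n\ge(n/(n-1))^a$, which follows from (3) and $\Pi^*\ge\Pi_L$.
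- **Intuition.** A piece rate is nearly optimal when productivity has a tail close to $1/\theta$ over many orders of magnitude. A lottery imitates a piece rate only for players who are small relative to the crowd. The distributions that attain (6) balance these demands by spreading productivity over a range of order $n\ln^3n$.

### B. Players' Welfare

Put $\tilde y=(2/(k+1))^a>y_*$ and $d_k=1-(\tilde y-\tilde y^k)/M>0$.

**Theorem 2 (When the Players Lose).**

*(a) If $\tau\le(k-1)d_k/4$, then $U^*<U_0$. For $k=2$ the condition is $\tau\le1/36$.*

*(b) There is a constant $T_k$ such that, for every $n\ge2$, some regular $F$ has $\tau\le T_k$ and $U^*>U_0$.*

For fixed $F$, $\tau$ is proportional to $1/n$. Hence the players prefer the fixed prize, before learning their types, in every sufficiently large crowd. Both sides can gain only if one player can be comparable to the whole crowd.

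### C. Total Surplus

Let $w(t)=t^{-a}-t^{-a-1}/k$ and

$$\omega_k=\min_{s\ge k}\ \frac{(s-k)\,w(1)+(k-1)\,w(s)}{(s-1)\,w(k)}.\tag{7}$$

**Theorem 3 (Wealth Creation).** *For every $n\ge2$ and every $F$, we have $W^*>\omega_kW_0$. No larger constant works for all $n$ and $F$, even among regular distributions. Furthermore, $\omega_k=1$ for $k\ge2$, and $\omega_k<1$ for $1<k<2$.*

The prize function therefore always creates wealth when costs are at least quadratic. The case studied in [1] lies exactly on the boundary. Below it wealth can be destroyed, although for $k=3/2$ the worst loss is only about 0.65%.

### D. The Original Example

Take $k=2$ and $c$ uniform on $[1,2]$. Then $\theta=1/(2c)$, $y=c/(2c-1)$ and $\kappa=1/(2\ln^22)$. For $n=2$, Lemma 1 and Proposition 1 give the following.

| Quantity | Reported in [1], $\nu=1$ | Proved here |
|---|---|---|
| $\Pi^*$ | 0.3024 | $(\ln3)/4\approx0.2747$ |
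| $\Pi_0$ | 0.0853 | between 0.0800 and 0.0867 |
| $U^*$ | 0.0540 | $(\ln3)/8-1/12\approx0.0540$ |
| $U_0$ | 0.0058 | at least 0.0600 |

There are two discrepancies. First, the profit formula in [1, Theorem 1] contains an extra term $(F/f)\,\beta(\bar c)^k$, which adds $1/36$ here. Second, $U_0$ is computed there as if the weakest type earned nothing. Under a fixed prize that type earns a positive payoff.

The profit ratio thus lies between 3.16 and 3.44, and the players lose. They lose for every $n\ge2$, because

$$\frac{U^*}{U_L}=\frac{\ln3-2/3}{\ln2}<0.63,\qquad \frac{U_0}{U_L}\ge\frac{n^2-1}{(n+0.082)^2}>0.69 .$$

## VI. Conclusion

Under power costs, a prize function guarantees the crowdsourcer a relative gain of order $1/\ln^2n$. The players lose in aggregate when every type is small relative to the crowd. Total surplus is guaranteed to rise exactly when $k\ge2$. We have not determined $\gamma_n$ for individual $n$, or the best constant in Theorem 2(a).

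## Appendix

Write $\hat{\mathbb E}Z=\mathbb E[\theta Z]/\mathbb E\theta$. Implied constants depend only on $k$.

### A. Proof of Lemma 1

In any equilibrium, adding the incentive constraints of two types shows that $\beta$ is nonincreasing. The envelope theorem gives the payoff $u(c)=u(\bar c)+\int_c^{\bar c}\beta^k$, with $u(\bar c)\ge0$. By Fubini's theorem, profit per player is $\mathbb E[\beta-J\beta^k]-u(\bar c)$.

Conversely, let $\beta$ be nonincreasing. The payment $c\beta(c)^k+\int_c^{\bar c}\beta^k$ depends on $c$ only through $\beta(c)$, and vanishes where $\beta(c)=0$. For $\beta(c)>0$, let $V(\beta(c))$ be this payment divided by $p(\beta(c))$. Set $V=0$ elsewhere. By imitating $c'$, type $c$ gains $\int_c^{c'}(\beta(c')^k-\beta(s)^k)\,ds\le0$. All other contributions earn at most zero. So $\beta$ is an equilibrium with $u(\bar c)=0$.

It remains to maximize $\mathbb E[\beta-J\beta^k]$ over nonincreasing $\beta\ge0$. Since $J\ge c$, replacing $\beta$ by $\min(\beta,\theta)$ does not lower the objective. Helly's selection theorem then gives a maximizer $\beta^*\le\theta$, and strict concavity gives uniqueness. If $F$ is regular, the pointwise maximizer $(kJ)^{-a}$ is feasible.

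Optimality under rescaling of $\beta^*$ gives $k\,\mathbb E[J\beta^{*k}]=\mathbb E\beta^*$. The expected payment to a player is thus $\mathbb E\beta^*/k$, which proves (1).

For (2), let $\psi=\theta^j/c$, which is positive and decreasing in $c$. The schedule $(\beta^{*k}+\eta\psi)^{1/k}$ is feasible for every $\eta>0$. Compare its value with the optimum, divide by $\eta$ and let $\eta\downarrow0$. Monotone convergence gives

$$\mathbb E[\theta^jy^{1-k}]=\tfrac1k\mathbb E[\psi\,(\beta^*)^{1-k}]\le\mathbb E[J\psi]=\mathbb E\Big[c\psi+\int_c^{\bar c}\psi\Big]\le\Big(1+\frac1{ja}\Big)\mathbb E\theta^j .$$

The last step extends the integral to infinity. Finiteness also shows that $y>0$ almost surely. ∎

### B. Proof of Proposition 1

*Best responses.* Fix a prize $V>0$. If $S=0$ almost surely, no best response exists. Otherwise a small positive contribution is profitable, since $k>1$. Hence all equilibrium contributions are positive.

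Against positive contributions, $p$ is concave, $p(0)=0$ and $p'(x)=\mathbb E[S/(x+S)^2]$. The unique best response solves

$$\beta=\theta\,(Vp'(\beta))^a.\tag{8}$$

It follows that $\beta$ increases in $\theta$ and $\beta/\theta$ decreases in $\theta$. Since $xp'(x)\le1/4$,

$$\beta\le(V/4)^{1/k}\theta^{1-1/k}.\tag{9}$$

*Existence.* Equilibria scale as $V^{1/k}$, so take $V=1$. Put $x_+=\bar\theta^{1-1/k}$ and $x_-=\min\{x_+,\underline\theta(4nx_+)^{-a}\}$. Consider the compact convex set of 1-Lipschitz maps $\ln\theta\mapsto\ln\beta$ with $x_-\le\beta\le x_+$.

The best response to such a map is again 1-Lipschitz, and it is at most $x_+$ by (9). A best response $x<x_-$ would have $x\le S$, hence $p'(x)\ge1/(4nx_+)$, contradicting (8). So the best-response map preserves the set. It is continuous because best responses are unique, and Schauder's theorem gives a fixed point.

*Uniqueness.* Let $\beta_1,\beta_2$ be equilibria. Put $L_i(t)=\mathbb Ee^{-t\beta_i}$ and $\Gamma=L_2\circ L_1^{-1}$. Since $x/(x+S)=\int_0^\infty xe^{-t(x+S)}dt$, the probabilities of winning with $\beta_1$ against $\beta_2$, and with $\beta_2$ against $\beta_1$, sum to

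$$1+\int_0^1\big(\Gamma^{n-1}-(n-1)u^{n-2}\Gamma\big)\,du\ \ge\ 1-(n-2)\int_0^1u^{n-1}du=\frac2n .$$

Costs cancel when the gains from these two deviations are added. The gains therefore have a nonnegative sum, so both are zero. Uniqueness of best responses gives $\beta_1=\beta_2$.

*The optimal prize.* Let $\beta_0$ be the equilibrium at $V_0$, and let $\mu=\mathbb E\beta_0$. Revenue is proportional to $V^{1/k}$, so $V_0=n\mu/k$. Hence $\Pi_0=(k-1)V_0$ and $\mu=ry_*\mathbb E\theta$.

*Costs.* Let $s_i$ be player $i$'s share of the total contribution. By (8), expected total cost is $C_0=(V_0/k)\,\mathbb E[1-\sum_is_i^2]$. Jensen's inequality under $\hat{\mathbb E}$ and the bound $\sum_i s_i^2\ge1/n$ give

$$\frac nk(ry_*)^k\,\mathbb E\theta\le C_0\le\frac{V_0}{k}\cdot\frac{n-1}n.\tag{10}$$

Comparing the two ends yields $r^{k-1}\le(n-1)/n$. Since $U_0=V_0-C_0$, the right side gives the bounds on $U_0$ in (4), and hence $W_0\ge rW_L$. The left side gives

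$$W_0\le n\big(ry_*-(ry_*)^k/k\big)\mathbb E\theta<W_L,$$

because $r<1$ and $y-y^k/k$ is strictly increasing on $[0,1]$.

*The lower bound on $r$.* The functions $\theta$ and $\beta_0$ increase in $\theta$, while $\beta_0/\theta$ decreases. Chebyshev's association inequality therefore gives

$$\hat{\mathbb E}\beta_0\le\hat{\mathbb E}\theta\cdot\hat{\mathbb E}[\beta_0/\theta]=\kappa\mu,\qquad \mathbb E\beta_0^2\le\mathbb E\theta\cdot\hat{\mathbb E}\beta_0\cdot\hat{\mathbb E}[\beta_0/\theta]\le\kappa\mu^2 .$$

Jensen's inequality, under the law of $S$ weighted by $S$, gives

$$p'(x)\ge\frac{\mathbb ES}{(x+\mathbb ES^2/\mathbb ES)^2}\ge\frac{(n-1)\mu}{(x+(n-2+\kappa)\mu)^2}.$$

The $a$-th power of the last expression is convex and decreasing in $x$. By (8) and Jensen's inequality again,

$$ry_*=\hat{\mathbb E}\big[(V_0p'(\beta_0))^a\big]\ge\left(\frac{n(n-1)}{k(n-2+2\kappa)^2}\right)^a .$$

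The exponential bound in (3) follows from $\ln(1-1/n)\ge-2/n$ and $\ln(1+x)\le x$. ∎

### C. Two Auxiliary Lemmas

The first lemma lets us build examples that have atoms.

**Lemma 2 (Smoothing).** *Let $J:[0,1]\to(0,\infty)$ be nondecreasing, and let $q$ be uniform on $[0,1]$. Put $c(q)=q^{-1}\int_0^qJ$, $\theta=(kc)^{-a}$ and $y=(c/J)^a$. Then $\mathbb E\theta$, $\mathbb E\theta^2$, $\mathbb E[\theta y]$ and $\mathbb E[\theta y^k]$ are the limits of the corresponding quantities along a sequence of regular distributions.*

*Proof.* Choose smooth $J_i\to J$ almost everywhere, with $J_i'>0$, uniformly bounded above and away from zero. Then $c_i(q)=\int_0^1J_i(qs)\,ds$ is smooth with a positive derivative. It is the quantile function of a distribution whose virtual cost is $(qc_i)'=J_i$, so this distribution is regular. Apply Lemma 1 and dominated convergence. ∎

**Lemma 3 (Passage Time).** *As $\epsilon\to0$, both $\ell(y_1)$ and $\ell(1)$ equal $\pi\sqrt{2/(k\epsilon)}+O(1)$.*

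*Proof.* The strictly convex function $\phi(y)=M-y+y^k$ has a double zero at $y_*$, with $\phi''(y_*)=(k-1)/y_*$. Thus $z=\operatorname{sgn}(y-y_*)\sqrt{\phi(y)/M}$ is a smooth change of variable, independent of $\epsilon$. At $z=0$ it has $dy/dz=y_*\sqrt{2/k}$. Each integral becomes

$$\int\frac{\chi(z)}{\epsilon+z^2}\,dz,\qquad \chi=\frac{1-y^{k-1}}M\,\frac{dy}{dz},\qquad\chi(0)=\sqrt{2/k}.$$

The endpoints converge to nonzero limits of opposite signs. Write $\chi(z)=\chi(0)+\chi'(0)z+O(z^2)$. The first term contributes $\chi(0)\pi/\sqrt\epsilon+O(1)$, and the others contribute $O(1)$. ∎

### D. Proof of Theorem 1

*Step 1: what the fixed prize earns from each type.* Let $P_0(\theta)=\beta_0-V_0p(\beta_0)$, so that $\Pi_0=n\mathbb EP_0$. Concavity gives $p(x)\ge xp'(x)$. By (8), $P_0\le\theta(z-z^k)$ with $z=\beta_0/\theta$. Also $P_0\le\beta_0$. Setting $B=V_0/(4M^k)$ and using (9), we obtain

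$$P_0(\theta)\le M\min\{\theta,\ B^{1/k}\theta^{1-1/k}\}.\tag{11}$$

*Step 2: a better schedule.* Put $A=Be^{-\ell(y_1)}$. Ask productivity $\theta$ to contribute $\theta y(\theta)$, where

$$y(\theta)=\begin{cases}0,&\theta<A,\\ \ell^{-1}(\ln(\theta/A)),&A\le\theta\le B,\\ y_1,&\theta>B.\end{cases}$$

This schedule is nondecreasing in $\theta$. By Lemma 1, a prize function implements it and leaves the player $\frac{k-1}k\int_{\underline\theta}^\theta y^k$. The profit from productivity $\theta$ is therefore at least

$$P(\theta)=\theta\Big(y-\frac{y^k}k\Big)-\frac{k-1}k\int_0^\theta y(s)^k\,ds .$$

We have $P=0$ below $A$, and $P(A)=mA$. Above $A$, the function $P$ is continuous, and away from $B$,

$$P'(\theta)=y-y^k+\theta y'(1-y^{k-1}).\tag{12}$$

On $(A,B)$ the last term equals $D(y)$. So $P'=m$ and $P=m\theta$ there. Above $B$ we have $P'=(1-1/k)m$, and the AM–GM inequality gives

$$P(\theta)=m\big(B/k+(1-1/k)\theta\big)\ge mB^{1/k}\theta^{1-1/k}.$$

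By (11), $P\ge(1+\epsilon)P_0$ for $\theta\ge A$, while $P_0\le MA$ for $\theta<A$. Hence $\Pi^*\ge(1+\epsilon)(\Pi_0-nMA)$. Substituting $V_0=a\Pi_0$ proves (5).

From now on let $n$ be large, and take

$$\epsilon=\frac{2\pi^2}{k(\ln n+3\ln\ln n)^2}.$$

By Lemma 3, both $e^{\ell(y_1)}$ and $H:=e^{\ell(1)}$ are of order $n\ln^3n$. Thus (5) gives $\gamma_n\ge1+\epsilon-O(\ln^{-3}n)$.

*Step 3: a matching distribution.* For $y\in[y_0,1]$, define

$$\theta(y)=e^{\ell(y)},\qquad q(y)=\frac{D(y_0)}{\theta(y)D(y)}.$$

Then $d\ln q=-(k-1)y^{k-1}\,dy/D$, so $q$ decreases from 1 to $q(1)>0$. Assign the pair $(\theta(y),y)$ to quantile $q(y)$, and the pair $(H,1)$ to all quantiles below $q(1)$.

With $c=\theta^{1-k}/k$, both ranges satisfy $d\ln c/d\ln q=y^{1-k}-1$. Consequently,

$$J:=\frac{d(qc)}{dq}=cy^{1-k}=\frac{(\theta y)^{1-k}}k .$$

This is positive and nondecreasing in $q$, and $(c/J)^a=y$. So Lemma 2 applies.

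For $\beta=\theta y$, Fubini's theorem gives

$$(1-1/k)\,\mathbb E[\theta y]=\mathbb E[\beta-J\beta^k]=\mathbb E P(\theta),$$

where $P$ is defined as in Step 2, with $A=1$ and $y=\ell^{-1}(\ln\theta)$ on all of $[1,H]$. By (12), $P(\theta)=m\theta$. Along the regular sequence of Lemma 2, therefore, $\Pi^*/\Pi_L\to1+\epsilon$.

*Step 4: its dispersion.* The number $D(y_0)=(1-1/k)y_0^k$ is at most one and is bounded away from zero. Also $D=O(\epsilon)$ when $|y-y_*|\le\sqrt\epsilon$. Hence

$$\mathbb E\theta\ge\int_1^Hq\,d\theta=D(y_0)\int_{y_0}^1\frac{1-y^{k-1}}{D(y)^2}\,dy=\Omega(\epsilon^{-3/2}).$$

Let $y_2=(3/(2k+1))^a\in(y_*,1)$. For $y\le y_2$,

$$\frac{d\ln D}{d\ln\theta}=\frac{ky^{k-1}-1}{1-y^{k-1}}\le\frac12 ,$$

and for $y\ge y_2$ the function $D$ is increasing. In both ranges,

$$D(y)\ge D(y_2)\sqrt{\theta(y)/H}\ge\phi(y_2)\sqrt{\theta(y)/H}.$$

It follows that

$$\mathbb E\theta^2=1+2\int_1^H\theta q\,d\theta=1+2D(y_0)\int_1^H\frac{d\theta}D=O(H).$$

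Thus $\kappa/n=O(H\epsilon^3/n)=O(\ln^{-3}n)$. By (3) and Lemma 2, the infimum of $\Pi^*/\Pi_0$ over regular distributions is at most

$$(1+\epsilon)e^{4a\kappa/n}=1+\epsilon+O(\ln^{-3}n).$$

This matches the lower bound from Step 2. ∎

### E. Proof of Theorem 2

(a) Weight the type distribution by $\theta^2$. By (2), the weighted mean of $y^{1-k}$ is at most $(k+1)/2$. By Jensen's inequality, the weighted mean of $y$ is at least $\tilde y$.

The function $\phi(y)=M-y+y^k$ is nonnegative and convex, and it increases beyond $y_*$. So (1) gives

$$U_L-U^*=\frac nk\mathbb E[\theta\phi(y)]\ge\frac n{k\bar\theta}\mathbb E[\theta^2\phi(y)]\ge\frac n{k\bar\theta}\,\phi(\tilde y)\,\mathbb E\theta^2 .$$

If $\tau\le d_k/(4a)$, then (3) and (4) yield

$$\frac{U^*}{U_L}\le1-\frac{d_k\kappa}{n\tau}\le1-\frac{4a\kappa}n<r\le\frac{U_0}{U_L}.$$

For $k=2$ we have $\tilde y=2/3$ and $d_2=1/9$.

(b) Take $K=Cn$ with $C\ge1$, and let $F$ have the quantile function $c(q)=(1+Kq)^{2k}/k$. Then

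$$\theta=(1+Kq)^{-2ka},\qquad \frac Jc=1+\frac{2kKq}{1+Kq}.$$

So $F$ is regular and $\bar\theta=1$.

For $q\in[1/K,2/K]$ we have $\theta\ge3^{-2ka}$ and $1+k\le J/c\le1+2k$. Hence $\theta(y-y^k)\ge\delta$ there, for some $\delta>0$ depending only on $k$. This gives $U^*\ge\delta/(kC)$ and $\tau\le C/\delta$.

By (9),

$$V_0\le n\mu\le nV_0^{1/k}\int_0^1(1+Kq)^{-2}\,dq\le V_0^{1/k}/C .$$

Therefore $U_0\le V_0\le C^{-1-a}$. Choose $C$ with $C^a>k/\delta$, and set $T_k=C/\delta$. ∎

### F. Proof of Theorem 3

*The bound.* Put $t=y^{1-k}\ge1$. By (1) and (2),

$$\frac{W^*}{W_L}=\frac{\hat{\mathbb E}\,w(t)}{w(k)},\qquad \hat{\mathbb E}\,t\le k .$$

We have $w'(t)=-a\,t^{-a-2}(t-1)$. Thus $w$ is decreasing on $[1,\infty)$, concave up to $t_0=(a+2)/(a+1)$, and convex afterwards. Define

$$G(s)=w(1)-w(s)+(s-1)w'(s).$$

Then $G(1)=0$, $G'(s)=(s-1)w''(s)$ and $G(\infty)=w(1)>0$. So there is $s_0>t_0$ such that $G$ is negative on $(1,s_0)$ and positive on $(s_0,\infty)$.

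Let $\lambda$ be the tangent line to $w$ at $s_1=\max(k,s_0)$. Convexity gives $w\ge\lambda$ on $[t_0,\infty)$. On $[1,t_0]$ the difference $w-\lambda$ is concave. It is nonnegative at both ends, since its value at 1 is $G(s_1)\ge0$. Hence $w\ge\lambda$ on $[1,\infty)$.

Since $\lambda$ is decreasing, every law on $[1,\infty)$ with mean at most $k$ gives $w$ a mean of at least $\lambda(k)$. The fraction in (7) is the mean of $w/w(k)$ under the law on $\{1,s\}$ with mean $k$. For $s=s_1$ this law is supported where $w=\lambda$. Thus $\omega_k=\lambda(k)/w(k)$, and (4) gives

$$W^*\ge\omega_kW_L>\omega_kW_0 .$$

*Sharpness.* Fix $s>k$ and $q_0\in(0,1)$, and take $c(q)=\max(q,q_0)^{s-1}$. Then $J=(qc)'$ equals $c$ below $q_0$ and $sc$ above it. It is nondecreasing, and $t=J/c$ takes the values 1 and $s$.

Productivity is proportional to $\max(q,q_0)^{-\alpha}$, where $\alpha=(s-1)/(k-1)>1$. The weight of $t=1$ under $\hat{\mathbb E}$ is therefore

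$$\frac{q_0^{1-\alpha}}{q_0^{1-\alpha}+(q_0^{1-\alpha}-1)/(\alpha-1)}\longrightarrow\frac{s-k}{s-1}\qquad(q_0\to0).$$

By Lemma 2, regular distributions bring $W^*/W_L$ arbitrarily close to the fraction in (7). This ratio does not depend on $n$. For each such distribution, (3) and (4) give $W_0/W_L\to1$ as $n\to\infty$. Letting $s\downarrow s_1$ proves sharpness.

*The threshold.* The fraction in (7) equals 1 at $s=k$, and its derivative in $s$ has the sign of $G(s)$. So $\omega_k=1$ if $G(k)\ge0$, and $\omega_k<1$ otherwise. Substitution gives

$$G(k)=\Big(1-\frac1k\Big)\Big(1-\frac{k+2}{k^{1+a}}\Big),$$

which has the sign of $\Delta(k)=k\ln k-(k-1)\ln(k+2)$. Now

$$\Delta(1)=\Delta(2)=0,\qquad \Delta''(k)=\frac{4-k}{k(k+2)^2},\qquad \lim_{k\to\infty}\Delta'(k)=0 .$$

Strict convexity on $[1,4]$ makes $\Delta$ negative on $(1,2)$ and positive on $(2,4]$. Beyond 4, $\Delta'$ decreases to zero, so it is positive and $\Delta$ stays positive. ∎

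## References

[1] T. Luo, S. S. Kanhere, H.-P. Tan, F. Wu and H. Wu, "Crowdsourcing with Tullock contests: A new perspective," *Proc. IEEE INFOCOM*, 2015, pp. 2515–2523. arXiv:1701.01216.

[2] D. Bergemann, T. Heumann and S. Morris, "Procurement without priors: A simple mechanism and its notable performance," arXiv:2512.09129, 2025.

[3] M. Fey, "Rent-seeking contests with incomplete information," *Public Choice*, vol. 135, 2008.

[4] D. Ryvkin, "Contests with private costs: Beyond two players," *European Journal of Political Economy*, vol. 26, 2010.

[5] C. Wasser, "Incomplete information in rent-seeking contests," *Economic Theory*, vol. 53, 2013.

[6] C. Ewerhart and F. Quartieri, "Unique equilibrium in contests with incomplete information," *Economic Theory*, vol. 70, 2020.

[7] C. Cohen, T. R. Kaplan and A. Sela, "Optimal rewards in contests," *RAND Journal of Economics*, vol. 39, 2008.

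[8] M. Mussa and S. Rosen, "Monopoly and product quality," *Journal of Economic Theory*, vol. 18, 1978.

[9] R. B. Myerson, "Optimal auction design," *Mathematics of Operations Research*, vol. 6, 1981.

[10] D. Bergemann, T. Heumann and S. Morris, "The optimality of constant mark-up pricing," arXiv:2301.13827, 2023.

[11] N. G. de Bruijn, "Carleman's inequality for finite series," *Indagationes Mathematicae*, vol. 25, 1963.
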